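# Slow Mixing Collapses the Error Exponent of Distributed Probabilistic Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the mixing speed of a network affects the exponential rate at which distributed probabilistic bisection finds its target. The known guarantee for this algorithm depends on the network only through the eigenvector centralities. We show that, with the centralities and the sensors held fixed, the exponent of the mean squared error can be arbitrarily small. If the informative agents have small enough total centrality and the interaction weights are scaled by $\eta$, the exponent is positive but $O(\eta\log(1/\eta))$, for every agent and every target. Meanwhile the belief at an interior target grows at a rate that tends to the largest one possible, which is at least twice the known guarantee. For one informative agent on a reversible network, we determine the critical centrality below which the collapse occurs at every target.

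## 1. Introduction

We study a network of agents searching for a point $X^*\in[0,1]$. In each round, every agent asks on which side of its median the target lies, applies Bayes' rule to the noisy answer, and averages its log-belief with those of its neighbors. The algorithm is due to A. Tsiligkaridis and T. Tsiligkaridis [1]. They proved that the belief density at $X^*$ grows at exponential rate at least $K$, the centrality-weighted average of the channel capacities. They left the mean squared error (MSE) for future work.

Earlier work on social learning suggests that mixing speed should not matter on the exponential scale. With finitely many hypotheses and fixed observation models, the asymptotic rates depend on the interaction matrix only through its stationary distribution [2, 3]. The rest of the network structure appears in subexponential factors [4, 5, 6]. For adaptive queries on a finite hypothesis set, Tsiligkaridis [7] bounds the error in terms of the evidence collected, with mixing entering as a bounded offset. The growth of that evidence is assumed there or enforced by exploration, and continuous hypotheses are left open.

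Probabilistic bisection with one agent goes back to Horstein [8]. Exponential convergence was proved for a discretized version in [9] and on the continuum in [10, 11]. A decentralized version with arithmetic averaging was studied in [12].

Our contribution is to show that mixing speed does control the exponents of the algorithm of [1]. First, we prove some facts about arbitrary networks, including a ceiling on the growth rate of the belief at the target (Theorem 1). Second, in our main result, we show that slow networks with few reliable agents approach this ceiling while their MSE exponent collapses (Theorem 2). Finally, we show that the constant in our condition is sharp (Theorem 3). Scala et al. [5] observed that belief rates can mislead, since raising beliefs to a power improves these rates without changing any decision. Here, maximizing the belief rate by network design drives the error exponent to zero.

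## 2. Problem Formulation

The target $X^*$ is fixed. There are $N\ge2$ agents with uniform initial beliefs. The response $Y_{i,t+1}$ is $I(X^*\le\hat X_{i,t})$, flipped independently with probability $\epsilon_i$. We assume $0<\epsilon_1\le\dots\le\epsilon_N\le\frac12$ and $\epsilon_1<\frac12$. An agent with $\epsilon_i=\frac12$ is a *relay*, and the others are *informative*. The interaction matrix $A$ is stochastic, irreducible and aperiodic, with stationary distribution $v$.

> **Algorithm 1** [1]. In round $t=0,1,\dots$, each agent $i$ does the following.
>
> *Stage 1.* Query the median $\hat X_{i,t}$ of $p_{i,t}$. Obtain $\tilde p_{i,t}$ by multiplying $p_{i,t}$ by $2(1-\epsilon_i)$ on the side indicated by the response, and by $2\epsilon_i$ on the other side. The query point belongs to the left side.
>
> *Stage 2.* Set $p_{i,t+1}\propto\prod_j\tilde p_{j,t}^{\,A_{ij}}$.

Logarithms are natural, and a density and its measure have the same name. Define
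$$\lambda_j=\log\frac{1-\epsilon_j}{\epsilon_j},\qquad D_j=(1-2\epsilon_j)\lambda_j,\qquad C_j=\log2+\epsilon_j\log\epsilon_j+(1-\epsilon_j)\log(1-\epsilon_j),$$
$$\lambda=\lambda_1,\qquad K=\sum_jv_jC_j,\qquad \Lambda=\frac12\sum_jv_jD_j .$$
Here $C_j$ is the capacity of channel $j$ and $D_j$ is the divergence between its two output laws. Comparing power series in $1-2\epsilon_j$ gives $D_j\ge4C_j$, so $\Lambda\ge2K$.

The *learning rate* is $R=\liminf_t t^{-1}\log p_{i,t}(X^*)$, which does not depend on $i$ by (1) below. The theorem of [1] states that $R\ge K$ almost surely. The *MSE exponents* $\underline{\mathcal E}_i$ and $\overline{\mathcal E}_i$ are the lower and upper limits of $-t^{-1}\log\mathbb E(\hat X_{i,t}-X^*)^2$.

## 3. Performance Analysis

We start with four elementary facts. The first two are standard in social learning; see [2, 7].

Let $\xi_{j,s}=1$ if the response to $\hat X_{j,s}$ is correct, and $\xi_{j,s}=-1$ otherwise. A query $\hat X$ *separates* $x<y$ if $x\le\hat X<y$. Put
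$$\Delta_{j,s}(x)=-\lambda_j\xi_{j,s}\,I(\hat X_{j,s}\text{ separates }x\text{ and }X^*).$$
Unrolling the algorithm gives
$$L_{i,t}:=\log\frac{p_{i,t}}{p_{i,t}(X^*)}=\sum_{s<t}\sum_j(A^{t-s})_{ij}\Delta_{j,s},\qquad H_t:=\sum_iv_iL_{i,t}=\sum_{s<t}\sum_jv_j\Delta_{j,s}.$$
Let $\pi_t$ be the density proportional to $e^{H_t}$, and let $B=\max_i\sum_{\tau\ge1}\sum_j|(A^\tau)_{ij}-v_j|\lambda_j<\infty$. Then
$$|L_{i,t}-H_t|\le B,\qquad e^{-2B}\le p_{i,t}/\pi_t\le e^{2B}.\tag{1}$$

Call a finite sum $F=\sum a_{j,s}\Delta_{j,s}$ *admissible* if its coefficients are deterministic and lie in $[0,1]$. We have $\mathbb Ee^{-a\lambda_j\xi_{j,s}}\le1$ for $a\in[0,1]$, strictly if $0<a<1$ and $j$ is informative. Hence
$$\mathbb Ee^{F(y)-F(x)}\le1\quad\text{whenever $x$ lies between $X^*$ and $y$.}\tag{2}$$
For a finite measure $\nu$ and an interval $J$ between $X^*$ and $y$, the Cauchy–Schwarz and Markov inequalities then give
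$$\mathbb P\Big(\int_Je^{F-F(y)}d\nu<\nu(J)/r\Big)\le1/r.\tag{3}$$
Both bounds also hold conditionally on the history preceding the rounds that appear in $F$.

Finally, for $f\in[\frac12,1]$,
$$\omega=-\log(1-f+fe^{-\lambda_j\xi_{j,s}})\quad\text{satisfies}\quad|\omega|\le\lambda_j,\quad\mathbb E\omega\ge C_j.\tag{4}$$
Indeed, the mean is convex in $f$, has zero derivative at $0$, and equals $C_j$ at $\frac12$.

As in [1], we control Stage 2 by convexity, here that of $F\mapsto\log\int e^F$. Arguments written for the right of $X^*$ apply equally to the left.

Put $K'=\sum_jv_j\log(2(1-\epsilon_j))$ and $\kappa=\sum_j\log(1/\epsilon_j)/K'$.

**Lemma 1.** *There is $n_0$, depending only on $A$ and the error probabilities, with the following property. Let $0<y<1$ and $n\ge n_0-\log\pi_s((y,1])/K'$. Given the history before round $s$, with probability at least $e^{-\kappa K'n}$ we have $p_{i,s+n}((y,1])\ge\frac34$ for all $i$.*

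*Proof.* With at least this probability, all responses in the next $n$ rounds are $0$. On that event consider
$$U=\int_y^1e^{H-H(y)},\qquad W=\int_0^ye^{H-H(y)},\qquad w=\sum_iv_i\log\int_0^ye^{L_i-L_i(y)}.$$
Then $U$ is nondecreasing, $W$ and $w$ are nonincreasing, and $|w-\log W|\le2B$. It suffices to reach $U/W\ge3e^{2B}$.

Suppose that an informative agent $j$ queries in $[y,1]$. The $\pi$-mass to the right of its query is at least $e^{-2B}/2$. So $U/W\ge e^{-2B}/2$, and the round multiplies $U$ by at least $1+(e^{v_j\lambda_j}-1)e^{-2B}/2$. A bounded number $n_1$ of such rounds therefore suffices.

In any other round, $w$ decreases by at least $K'$. If there are $n-n_1$ such rounds, then at the end $U/W\ge\pi_s((y,1])e^{K'(n-n_1)-4B}$, which suffices for large $n_0$. ∎

**Theorem 1.** *For every network and every agent $i$:*

*(a) If $0<X^*<1$, then $\limsup_t t^{-1}\log p_{i,t}(X^*)\le\Lambda$ almost surely.*

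*(b) If $0<X^*<1$ and $R\ge\Lambda-\gamma$ almost surely, then $\overline{\mathcal E}_i\le\kappa\gamma$.*

*(c) For every target, $\underline{\mathcal E}_i>0$.*

*Proof.* (a) Each query separates $X^*$ from exactly one of $0$ and $1$. By the law of large numbers, $H_t(0)+H_t(1)=-2\Lambda t+o(t)$. Equivalently,
$$\log\pi_t(X^*)=\Lambda t+\tfrac12\log\big(\pi_t(0)\pi_t(1)\big)+o(t).\tag{5}$$
By (3) and Borel–Cantelli, $\pi_t(0)$ and $\pi_t(1)$ are $O(t^2)$.

(b) By (5), it suffices to prove the following implication, which holds for every target:
$$\liminf_t\frac1t\log\max_{x\in\{0,1\}\setminus\{X^*\}}\pi_t(x)\ge-\gamma\ \text{ a.s.}\quad\Longrightarrow\quad\overline{\mathcal E}_i\le\kappa\gamma.\tag{6}$$
Fix $\gamma'>\gamma$. By the hypothesis and (3), there is $c_0>0$ such that the following holds for each $s$. For one of the endpoints, say $1$, and $y=(1+X^*)/2$, we have $\pi_s((y,1])\ge c_0e^{-\gamma's}$ with probability at least $\frac14$.

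For large $t$, apply Lemma 1 with $s=t-n$ and
$$n=\min\{t,\ \lceil n_0+(\gamma't-\log c_0)/K'\rceil\}.$$
It gives $\hat X_{i,t}>y$ with probability at least $e^{-\kappa\gamma't-O(1)}$.

(c) It suffices to show that $\mathbb P(\hat X_{i,t}>y)$ is exponentially small for $y=X^*+e^{-at}<1$ and some $a>0$. Let $O_s=\pi_s((y,1])/\pi_s((X^*,y])$. Draw $x$ and $x'$ independently from $\pi_s$ conditioned on $(X^*,y]$ and on $(y,1]$. By Jensen's inequality, $O_{s+1}/O_s$ is at most the average over $x,x'$ of $\exp\sum_jv_j(\Delta_{j,s}(x')-\Delta_{j,s}(x))$.

Call round $s$ *good* if $p_{1,s}((X^*,1])\ge\frac34$. In a good round, $\hat X_{1,s}$ separates $x$ and $x'$ with probability at least $e^{-2B}/4$. So $O_s$ is a supermartingale whose conditional mean contracts by a fixed factor in each good round. Also $O_0\le e^{at}$, and $\hat X_{i,t}>y$ forces $O_t\ge e^{-2B}$. It remains to show that a fixed positive fraction of the first $t$ rounds are good, outside an exponentially small event.

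If $X^*=0$, all rounds are good. Otherwise let $Z_s^-$ and $Z_s^+$ be the integrals of $e^{H_s}$ to the left and right of $X^*$. When $Z_s^->e^{2B}Z_s^+$, all queries lie to the left of $X^*$. Then $Z^+$ is unchanged, and the conditional mean of $Z^-$ contracts by a fixed factor.

Thus $e^{2B}+Z^-/Z^+$, which is at least $1$, contracts in mean by a fixed factor in these rounds. It grows by a bounded factor in the remaining rounds. By Markov's inequality, the remaining rounds form a fixed positive fraction, outside an exponentially small event. By Lemma 1 with $y=X^*$, each is followed by a good round after a fixed delay, with conditional probability bounded below. Azuma's inequality, along a subsequence spaced by this delay, completes the proof. ∎

We now slow the network down. Fix an irreducible, aperiodic stochastic matrix $P$ with stationary distribution $v$, and take
$$A=(1-\eta)I+\eta P,\qquad0<\eta\le\tfrac12 .$$
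The graph and the quantities $v$, $K$ and $\Lambda$ do not depend on $\eta$. Let $S=\{1,\dots,|S|\}$ be a nonempty set of informative agents, and put
$$\theta=\sum_{j\in S}v_j\frac{D_j}{C_j},\qquad\delta=\sum_{j\notin S}v_jD_j.$$

**Theorem 2.** *Suppose that, for some $\Gamma\ge0$ and $\mu\in(0,1]$,*
$$(P^{n+1})_{ij}\ge v_j\big(1-\Gamma(1-\mu)^n\big)\quad(i,j\in S,\ n\ge0),\qquad\theta\,(1+\sqrt\Gamma)^2<\mu.\tag{7}$$
*There is a constant $c$, depending only on $P,\Gamma,\mu$ and $(\epsilon_j)_{j\in S}$, such that the following hold for all $\eta$, all targets and all agents $i$, with*
$$\gamma=c\,\big(\eta\log(1/\eta)+\delta\big).$$

*(a) The MSE exponent satisfies $\overline{\mathcal E}_i\le\gamma$.*

*(b) For every $x\ne X^*$, $\liminf_t t^{-1}\log p_{i,t}(x)\ge-\gamma$ almost surely.*

*(c) If $0<X^*<1$, then $\Lambda-\gamma\le R\le\Lambda$ almost surely.*

Condition (7) reduces to $\theta<1$ on the complete graph, and also for a single agent on a reversible network. Section 4 gives the details.

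*Proof.* From now on, $c$ denotes a constant with the stated dependence, which may change from line to line. We will show that
$$V_t=\log\int_{X^*}^1e^{H_t(x)-H_t(1)}dx$$
grows at rate $O(\eta\log(1/\eta)+\delta)$.

The infimum of $1/\alpha+\Gamma/(1-\alpha)$ over $0<\alpha<1$ is $(1+\sqrt\Gamma)^2$. So we can fix $\alpha,\beta>0$ with $\alpha+\beta<1$ and
$$\theta'\Big(1+\frac{\Gamma\alpha}{1-\alpha-\beta}\Big)<\alpha,\qquad\text{where }\ \theta'=\frac{(1+\beta)\theta}{(1-\beta)\mu}.\tag{8}$$
Put $\zeta=\mu\eta$ and $\rho=1-\zeta$. The matrix $A^\tau$ is a binomial mixture of powers of $P$. Hence, for a fixed $g\in(0,\beta\mu]$,
$$|(A^\tau)_{ij}-v_j|+|(PA^\tau)_{ij}-v_j|\le c(1-g\eta)^\tau,\qquad(PA^\tau)_{ij}\ge v_j(1-\Gamma\rho^\tau)\ \text{ for }i,j\in S.\tag{9}$$

**Step 1: Noise bounds within an epoch.** Consider an epoch of $T\ge2$ rounds. Relabel them $0,\dots,T-1$, give earlier rounds negative indices, and condition on the past. The *current part* of a sum of the $\Delta_{j,s}$ consists of its terms with $s\ge0$.

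Let $\nu$ be $\pi_0$ conditioned on $(X^*,1]$. Define a grid $1=x_0>x_1>\dots>x_m$ by
$$\nu((X^*,x_k])=e^{-k},\qquad m=\lceil2N\lambda T\rceil .$$
For a given $k\ge1$, write $I_{j,s}=I(\hat X_{j,s}\ge x_k)$. When $I_{j,s}=1$, let $\omega_{j,s}$ be as in (4) with $f=1/(2p_{j,s}((x_k,1]))$. Otherwise let $\omega_{j,s}=0$.

Fix at most $cT$ admissible functions $F=\sum a_{j,s}\Delta_{j,s}$ that involve only rounds of the epoch. Let $\ell\ge\log T$ be the least number such that the following hold for all these functions, all $1\le k\le m$, and all $x<y$ in $\{X^*,x_m,\dots,x_0\}$:
$$\int_{x_k}^{x_{k-1}}e^{F-F(x_k)}d\nu\le e^{\ell-k},\qquad\int_{X^*}^{x_k}e^{F-F(x_k)}d\nu\ge e^{-\ell-k},\tag{10}$$
$$-\ell\le F(x)-F(y)\le(1+\beta)\sum_{j,s}a_{j,s}D_j\,I(x\le\hat X_{j,s}<y)+\ell,\tag{11}$$
$$\sum_sa_{j,s}\omega_{j,s}\ge(1-\beta)C_j\sum_sa_{j,s}I_{j,s}-\ell\qquad(j\in S).\tag{12}$$
We claim that
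$$\mathbb P(\ell>r)\le cT^3e^{-r/c},\qquad\text{and hence}\qquad\mathbb E\ell\le c\log T.\tag{13}$$

There are at most $cT^3$ inequalities, so it suffices to give an exponential tail for each. For (10) and the left side of (11), this follows from (2) and (3). For the right side of (11), Hoeffding's lemma gives
$$\mathbb E\exp\big(ba(\lambda_j\xi_{j,s}-(1+\beta)D_j)\big)\le\exp\big(b^2a^2\lambda_j^2/2-b\beta aD_j\big)\le1$$
for $a\in[0,1]$ and $b=2\beta D_1/\lambda^2$. Here we used that $D_j/\lambda_j^2=\tanh(\lambda_j/2)/\lambda_j$ is smallest at $j=1$. The query indicators are known before the responses, so multiplying these factors gives a supermartingale. The same argument, with (4), handles (12). This proves (13).

Let $Q_{j,t}=\sum_iP_{ji}L_{i,t}$. In this proof the fixed functions are, for all $j$ and $0\le t\le T$:

- the current parts of $L_{j,t}$, $Q_{j,t}$ and $H_t$;
- the two admissible functions given by the positive and negative parts of the current coefficients of $Q_{j,t}-H_t$;
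- the function $\sum_{0\le s<t}\sum_iv_i\rho^{t-1-s}\Delta_{i,s}$.

All error terms will be multiples of
$$\sigma_t=\ell+\frac\delta\eta+\frac{(1-g\eta)^t}{\eta},\qquad\text{which satisfies}\qquad(1-\beta\zeta)\sigma_t\le\sigma_{t+1}\le\sigma_t.$$
By (9), $L_{j,t}-H_0$ and $Q_{j,t}-H_0$ are uniformly within $c\sigma_t$ of their current parts.

For a sequence $w_t$, define the moving average $\bar w_0=w_0$, $\bar w_{t+1}=\rho\bar w_t+\zeta w_t$. For $0\le a<1$, induction shows that
$$w\ge0\ \text{ and }\ w_{s+1}\ge(1-a\zeta)w_s\ \text{ for }s<t\quad\Longrightarrow\quad\bar w_t\le\frac{w_t}{1-a}.\tag{14}$$
In particular, $\bar\sigma_t\le c\sigma_t$.

**Step 2: Counting the queries beyond a grid point.** Put
$$G_t=H_t-H_0,\qquad u_t(k)=G_t(x_k)-G_t(1)-k,\qquad h_t=\max_{0\le s\le t,\ 0\le k\le m}u_s(k).$$
Thus $u_t(k)$ measures the log-mass at scale $k$, and $h_0=0$. Fix $k\ge1$ and write
$$u_t=u_t(k),\qquad z_t=h_t-u_t\ge0,\qquad q_t=(1+\beta)\sum_{j\in S}v_jD_j\sum_{0\le s<t}\rho^{t-1-s}I_{j,s}.$$
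Since $u_t-\bar u_t=\sum_{0\le s<t}\rho^{t-1-s}(u_{s+1}-u_s)$, inequality (11) gives
$$u_t-\bar u_t\le q_t+c\sigma_t.\tag{15}$$
The key estimate is
$$q_t\le\theta'(\bar z_t+\Gamma\bar q_t)+c\sigma_t.\tag{16}$$

To prove it, fix $j\in S$ and consider the convex functional
$$\Phi(F)=k+\log\int_{x_k}^1e^{F-F(x_k)}d\nu,\qquad\phi_t=\Phi(L_{j,t}-H_0).$$
On $(X^*,1]$, the measure $e^{L_{j,t}-H_0}d\nu$ is proportional to $p_{j,t}$. If $I_{j,t}=1$, then $p_{j,t}((x_k,1])\ge\frac12\ge p_{j,t}((X^*,x_k])$. So (10) gives
$$\phi_t\ge-c\sigma_t\qquad\text{whenever }I_{j,t}=1.\tag{17}$$

Next let $F$ be the current part of $Q_{j,t}$. By (10),
$$\Phi(F)\le\ell+\log m+\max_{1\le k'\le k}\big[F(x_{k'})-F(x_k)+k-k'\big].$$
With $G_t$ in place of $F$, the maximum would be at most $z_t$. By (11), the positive coefficients of $F-G_t$ add at most $\ell$ to it. By (9) and (11), the negative coefficients add at most $\Gamma q_t+c\delta/\eta+\ell$. Therefore
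$$\Phi(Q_{j,t}-H_0)\le z_t+\Gamma q_t+c\sigma_t.$$

Stage 1 changes $\phi_t$ by exactly $-\omega_{j,t}$. Also, $L_{j,t+1}$ is uniformly within $\eta\lambda$ of $(1-\eta)(L_{j,t}+\Delta_{j,t})+\eta Q_{j,t}$. Convexity now yields
$$\phi_{t+1}\le(1-\eta)\phi_t-\omega_{j,t}+\eta(z_t+\Gamma q_t+c\sigma_t).$$

Set $\psi_t=\max\{\phi_t+c_1\sigma_t,0\}$. By (17), we can choose $c_1$ so that $\psi_t\ge2\lambda$ whenever $I_{j,t}=1$. Then $(1-\eta)\psi_t-\omega_{j,t}\ge0$ in every round, so the last recursion also holds for $\psi_t$, with a larger $c$. As $\psi_t\ge0$ and $1-\eta\le\rho$,
$$0\le\psi_{t+1}\le\rho\psi_t-\omega_{j,t}+\eta(z_t+\Gamma q_t+c\sigma_t).$$
Iterating from $\psi_0\le k+c\sigma_0=z_0+c\sigma_0$ gives
$$\sum_{0\le s<t}\rho^{t-1-s}\omega_{j,s}\le\frac{\bar z_t+\Gamma\bar q_t}{\mu}+c\sigma_t .$$
Multiply by $(1+\beta)v_jD_j/((1-\beta)C_j)$, apply (12), and sum over $j\in S$. This is (16).

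**Step 3: No scale rises far above the past maximum.** Let $c_2$ be a constant valid in both (15) and (16). Put $W_t=\bar z_t+M\sigma_t$, with $M$ a large constant. We prove by induction that
$$q_t+c_2\sigma_t\le\alpha W_t.\tag{18}$$
Assume (18) at all times $s<t$. Since $h$ is nondecreasing, $h_s\ge\bar h_s$. Hence, by (15),
$$\bar z_{s+1}-\bar z_s=\zeta\big[(h_s-\bar h_s)-(u_s-\bar u_s)\big]\ge-\zeta\alpha W_s.$$
It follows that $W_{s+1}\ge(1-(\alpha+\beta)\zeta)W_s$. By (14),
$$\bar q_t\le\alpha\bar W_t\le\frac{\alpha W_t}{1-\alpha-\beta},$$
which also holds at $t=0$ because $q_0=0$. Substituting in (16),
$$q_t+c_2\sigma_t\le\Big[\theta'\Big(1+\frac{\Gamma\alpha}{1-\alpha-\beta}\Big)+\frac{2c_2}M\Big]W_t .$$
By (8), the bracket is at most $\alpha$ for large $M$. This proves (18).

Combining (15) and (18), we find
$$u_t(k)\le\bar h_t-\bar z_t+\alpha(\bar z_t+M\sigma_t)\le\bar h_t+M\sigma_t.$$
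The resulting bound holds for every $k\ge1$, and trivially for $k=0$. Moreover, $h_{t-1}-\bar h_t=\rho(h_{t-1}-\bar h_{t-1})$ and $\rho\sigma_{t-1}\le\sigma_t$. A second induction therefore gives $h_t\le\bar h_t+M\sigma_t$. Consequently $\bar h_{t+1}-\bar h_t\le\zeta M\sigma_t$, and
$$h_T\le M\sigma_T+\zeta M\sum_{t=0}^{T-1}\sigma_t\le c(1+\eta T)\Big(\ell+\frac\delta\eta\Big)+\frac c\eta.\tag{19}$$

**Step 4: Summing over epochs.** By (10),
$$V_T-V_0=\log\int e^{G_T-G_T(1)}d\nu\le\log(me^{\ell+h_T}+1),$$
where the interval $(X^*,x_m]$ contributes at most $e^{\lambda T-m}\le1$. Take $T=\lceil\eta^{-2}\rceil$. By (13) and (19), the conditional mean increase of $V$ over an epoch is at most $\gamma_0T$, where $\gamma_0=c(\eta\log(1/\eta)+\delta)$.

Return to the original time labels. The increments of $V$ are bounded, so the strong law for martingale differences gives $\limsup V_t/t\le\gamma_0$ almost surely.

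With $Z_t^\pm$ as in the proof of Theorem 1,
$$\pi_t(1)=\frac{e^{-V_t}}{1+Z_t^-/Z_t^+}.$$
By (2), a union bound and Borel–Cantelli, for all large $t$ we have $Z_t^-\le t^3Z_s^-$ for every $s\le t$. Recall that $Z^+$ stays constant while $Z^->e^{2B}Z^+$. At the start of each such stretch of rounds, $Z^-/Z^+$ is bounded independently of $t$. Hence $Z_t^-/Z_t^+=O(t^3)$ almost surely.

We conclude that $\liminf t^{-1}\log\pi_t(1)\ge-\gamma_0$ if $X^*<1$, and likewise for $\pi_t(0)$ if $X^*>0$. Part (a) follows from (6), since $\kappa\le c$. Part (b) follows from (1), (2) and Borel–Cantelli. Part (c) follows from (5) and Theorem 1(a). ∎

The mechanism can be described informally. An agent gives its recent responses almost full weight, but its old ones only weight $v_j$. Each query narrows its search by a factor $e^{-C_j}$ and leaves lasting evidence $v_jD_j$ against the region it has passed. When $v_jD_j<C_j$, that region eventually regains most of the mass, and the agent has to search it again. The repeated passes keep raising the density at $X^*$ while barely lowering it elsewhere.

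If the agents outside $S$ are relays, then $\delta=0$. As $\eta\to0$, the learning rate tends to its maximum $\Lambda$ and the MSE exponent tends to zero. If these agents are merely weak, the limiting exponent is $O(\delta)$, although $K\ge v_1C_1$. By Fatou's lemma, the bound in part (a) also holds for the MSE averaged over a random target. An isolated agent has a positive exponent for a uniform target [10], so collaboration can reduce its exponent by an arbitrarily large factor.

We next show that the constant $1$ in the condition $\theta<1$ cannot be increased.

**Theorem 3.** *Suppose that agent $1$ is the only informative agent, so that $\theta=v_1D_1/C_1$. Let $P$ be reversible with nonnegative eigenvalues.*

*(a) If $\theta<1$, then $0<\underline{\mathcal E}_i\le\overline{\mathcal E}_i\le c\,\eta\log(1/\eta)$ for every target.*

*(b) If $\theta>1$ and $X^*\in\{0,1\}$, then $\liminf_{\eta\to0}\underline{\mathcal E}_i>0$.*

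*(c) For every $a>0$, all small $\eta$ and every target, $R\le C_1+a$ almost surely. In particular, if $\theta>2$, the learning rate stays bounded away from $\Lambda$ as $\eta\to0$.*

*Proof.* The spectral decomposition gives $(P^n)_{11}\ge v_1$. So the first part of (7) holds with $\Gamma=0$ and $\mu=1$, and (a) follows from Theorems 1 and 2.

For the other parts, fix $a\in(0,1)$; the constants $c$ do not depend on $a$. Call an event *rare* if its probability is at most $e^{-bt}$ for all large $t$, where $b>0$ may depend on $a$ but not on the small parameter $\eta$. We first show that, outside a rare event,
$$\log p_{1,t}(X^*)\le(C_1+ca)t.\tag{20}$$

Let $w(\tau)=(A^\tau)_{11}$ and $d(\tau)=w(\tau)-w(\tau+1)$. By the spectral decomposition, $d$ is nonincreasing and $0\le d\le\eta$. Write $Z(F)=\int_0^1e^F$ and $\tilde L_t=L_{1,t}+\Delta_{1,t}$, so that $p_{1,t}(X^*)=1/Z(L_{1,t})$.

Stage 1 adds bounded i.i.d. terms of mean $C_1$ to $\log p_{1,t}(X^*)$. Stage 2 adds
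$$\chi_t=\log Z(\tilde L_t)-\log Z(L_{1,t+1})\le\lambda.$$
Put $r=\lceil a/\eta\rceil$ and $J_t=\sum_{s\le t-r}d(t-s)\Delta_{1,s}$. For $\eta\le a$, the function $L_{1,t+1}$ is within $2a\lambda$ of $\tilde L_t-J_t$. By convexity,
$$\chi_t\le2a\lambda+\frac1r\log\frac{Z(\tilde L_t+rJ_t)}{Z(\tilde L_t)}.$$

Use Step 1 of the preceding proof with $T=\lceil1/(a^2\eta)\rceil$. Let $F$ and $F'$ be the current parts of $\tilde L_t$ and $\tilde L_t+rJ_t$. The functions $F$, $F'$ and $F'-F$ are admissible, because
$$w(\tau)+rd(\tau)\le w(\tau-r)\le1\qquad(\tau\ge r).$$
Take them as the fixed functions. By (9), the earlier parts of $\tilde L_t$ and $\tilde L_t+rJ_t$ are within $c(1-g\eta)^t/\eta$ of $H_0$. By (10) and (11),
$$\int_{x_k}^{x_{k-1}}e^{F'}d\nu\le e^{2\ell-k+F(x_k)}\le e^{3\ell}\int e^Fd\nu.$$
The integral of $e^{F'}$ over $(X^*,x_m]$ is at most $e^{\lambda T-m}\le\int e^Fd\nu$. Treating both sides of $X^*$, and taking the larger of the two values of $\ell$, we obtain
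$$\chi_t\le2a\lambda+\frac cr\Big(\ell+\frac{(1-g\eta)^t}\eta\Big).$$

If $\ell\le a^2/\eta$, the sum of $\chi_t$ over the epoch is at most $caT$. By (13), for small $\eta$ this condition fails with conditional probability at most $e^{-a^4T/c}$. The probability that it fails in more than $an$ of $n$ epochs is at most $2^ne^{-a^5Tn/c}$, so this event is rare. Together with Hoeffding's inequality for Stage 1, this proves (20). Part (c) follows by Borel–Cantelli.

For (b), take $X^*=0$ and $y=e^{-at}$. Call a round $s<t$ *outer* if $\hat X_{1,s}\ge y$, and put
$$\Psi_s=\sum_iv_i\log\int_y^1e^{L_{i,s}-L_{i,s}(y)}.$$
Then $\Psi_0\le0$. By convexity, $\Psi_{s+1}\le\Psi_s-v_1\omega$ in an outer round, with $\omega$ as in (4), and $\Psi_{s+1}\le\Psi_s$ otherwise.

By (3), outside a rare event, $\int_0^ye^{L_{1,s}-L_{1,s}(y)}\ge y^2$ for all $s<t$. The median property and (1) then give $\Psi_s\ge-2at-4B$ in each outer round. Azuma's inequality shows that, outside a rare event, there are at most $\lceil6at/(v_1C_1)\rceil$ outer rounds.

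Every other query of agent $1$ separates $0$ and $y$. Hence, outside a rare event, $H_t(y)\le-(v_1D_1-ca)t$ and, by (2), $\int_y^1e^{H_t-H_t(y)}\le e^{at}$. With (1) and (20), this gives
$$p_{i,t}((y,1])\le\exp\big(cB-(v_1D_1-C_1-ca)t\big).$$
Choose $a$ with $ca<v_1D_1-C_1$. For large $t$ the right side is less than $\frac12$, so $\hat X_{i,t}\le e^{-at}$ outside a rare event. This proves (b). ∎

## 4. Examples

We verify condition (7) for three classes of networks. The numbers below come from the formulas, not from simulation. They use the reliable sensors of [1], for which $\epsilon=0.05$, $C\approx0.495$ and $D\approx2.650$.

*One sensor on any undirected graph.* Let $P$ be symmetric with nonnegative eigenvalues. The eigenvalue condition can always be met by passing to $(I+P)/2$, which only rescales $\eta$. Then $\theta\approx5.36/N$. With five or more relays, the MSE exponent collapses at every target, whatever the connected graph. With four or fewer, it stays bounded below at the endpoints.

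*The complete graph.* For $P=\mathbf 1v^\top$ we can take $\Gamma=0$ and $\mu=1$, for any $S$. Consider two sensors and eighteen relays with uniform $v$, so that $\theta\approx0.54$. The guarantee of [1] is $K\approx0.049$. At every interior target, the learning rate tends to $\Lambda\approx0.132$ as $\eta\to0$, while the MSE exponent tends to zero.

*General networks.* Suppose that $(P^\tau)_{ij}\ge v_j/2$ for all $i,j$. Then $P^\tau=\frac12\mathbf 1v^\top+\frac12P'$ with $P'$ stochastic and $v^\top P'=v^\top$. Hence $(P^n)_{ij}\ge v_j(1-2^{-\lfloor n/\tau\rfloor})$. We can take $\Gamma=2$ and $\mu=1/(2\tau)$, and (7) holds whenever $12\,\theta\tau\le1$. On regular expanders $\tau=O(\log N)$, so Theorem 2 covers a number of arbitrarily placed sensors of order $N/\log N$.

## 5. Conclusion

The MSE exponent of distributed probabilistic bisection is always positive, but it can be made arbitrarily small without changing the centralities or the sensors. Slow mixing drives it to zero in the same regime in which the belief at the target grows at its maximal rate.

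Two questions remain open. We have not proved a lower bound that matches the order $\eta\log(1/\eta)$. Also, for a single sensor and an interior target, we have shown that $R\to\Lambda$ when $\theta<1$ and that this fails when $\theta>2$. We conjecture that the threshold is $\theta=2$ for almost every target, since the evidence should then be divided equally between its two sides.
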